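# Composing Bijections in One Forward Pass: Depth and Width Bounds for Linear-Attention Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramesh et al. (2023) construct a Transformer with causal linear attention that composes $L$ bijections in one forward pass, using one layer per bijection. They conjecture that a narrow model needs linearly many layers. We study how far their construction can be improved, for a fixed set of bijections that contains the identity and generates a non-solvable group. For their architecture, and with no complexity assumption, we show that: (1) with arbitrary real weights and exact arithmetic, for every fixed depth $\ell$ and every fixed, sufficiently large embedding dimension, the least MLP width is $2^{\Theta(L^{1/\ell})}$; (2) in the same arithmetic, models with polylogarithmic embedding dimension and polynomial MLP width need $\Omega(\sqrt{\log L/\log\log L})$ layers, and $O(\log L/\log\log L)$ layers suffice; and (3) with fixed-point activations of sufficiently large logarithmic precision, the least depth is $\Theta(\log L)$, for every MLP width of at least three and every embedding dimension between a large constant and $L^{1/2-\varepsilon}$. The lower bounds do not cover softmax attention.

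## 1 Introduction

A Transformer asked to apply several functions in succession can write out each intermediate value, or it can answer at once. Ramesh et al. (2023) compare these *step-by-step* and *direct* formats on a task whose prompt names $L$ bijections of a small vocabulary. For the direct format they give a model with one layer per function. Their Appendix C.3 conjectures that this linear depth is needed when the width is polynomial in the number of available functions. It also argues informally that a one-layer model must be exponentially wide.

Lower bounds for this task meet two obstacles. First, a prefix of the prompt affects the answer only through one permutation, so only a constant number of bits has to cross any cut of the prompt. Second, the model is defined over the reals, so one attention layer can pack the whole prompt into a single number. Bounding the information that crosses a cut therefore proves nothing.

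We use a different property: linear attention updates its memory by addition, and additions commute. We hold the set of bijections fixed as $L$ grows, and assume that it contains the identity and generates a non-solvable group. Our contributions are as follows.

- **A tight width bound at every fixed depth, in exact arithmetic.** For any fixed, sufficiently large embedding dimension, the least MLP width of an $\ell$-layer model is $2^{\Theta(L^{1/\ell})}$ (Section 4.1). The lower bound allows arbitrary real weights and position encodings. It also forces the depth to grow with $L$ when the embedding dimension is $L^{o(1)}$ and the MLP width is polynomial.

- **A logarithmic depth lower bound at logarithmic precision.** A model with $O(\log L)$-bit fixed-point activations and embedding dimension at most $L^{1/2-\varepsilon}$ needs $\Omega(\log L)$ layers, however large its MLPs are (Section 4.2).

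- **A matching construction.** At this precision, $O(\log L)$ layers suffice with constant embedding dimension, three hidden units per layer and no position information (Section 4.3). The conjectured linear depth is thus replaced by $\Theta(\log L)$.

## 2 Related Work

**Shortcuts for composition.** Liu et al. (2023) simulate finite automata with softmax Transformers of logarithmic depth, and solvable automata at constant depth. Their work already rules out a linear depth bound for softmax attention, and our Theorem 4.2 adapts their divide-and-conquer idea. Marchetti et al. (2026) contrast exponentially wide two-layer networks for group composition with MLPs of logarithmic depth. Heo et al. (2026) obtain logarithmic depth for stacks of commuting state-space layers, with a state dimension exponential in the length. Our Theorem 4.5 uses constant dimension and integers of logarithmic length.

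**Lower bounds for group products.** The standard obstructions for non-solvable groups rest on Barrington (1989) and assume $\mathsf{TC}^0\ne\mathsf{NC}^1$ (Liu et al., 2023; Merrill et al., 2024). They allow polynomial embedding dimension, which our bounds do not. The closest unconditional results are those of Shakerinava et al. (2026), Heo et al. (2026) and Shikder et al. (2026), who connect the depth of commuting recurrent layers to the derived length of a group. We use this connection in Theorem 4.4. Their obstructions concern one model that tracks the dynamics at all lengths. Ours are quantitative, and allow the weights, precision and position encodings to be chosen for the given length.

**Communication and real geometry.** Chen et al. (2024), Ye et al. (2026) and Zubić et al. (2026) prove multi-layer lower bounds at finite precision when large function tables appear in the prompt. Infinite precision has been handled through VC dimension, for example for one-layer Transformers by Kozachinskiy et al. (2025). Dooley et al. (2026) discuss related results, including some for linear attention. Our proof of Theorem 4.1 borrows the passage from VC dimension to one-way protocols (Kremer et al., 1999) and the use of interleaved group products (Gowers and Viola, 2015). Its new ingredient is an induction that removes one real-valued layer at a time. We know of no earlier unconditional bound on this task for multi-layer linear attention with unrestricted real parameters.

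## 3 Formalizing direct composition

Let the data tokens be $\{1,\dots,q\}$. Let $\mathcal F$ be a set of bijections of these tokens, each with its own task token, and let $G$ be the group that $\mathcal F$ generates. Position $i$ of the prompt may name any function from a set $\mathcal F^{(i)}\subseteq\mathcal F$.

**We assume throughout that each $\mathcal F^{(i)}$ contains the identity and generates $G$, and that $G$ is not solvable.** Examples are $G=A_q$ and $G=S_q$ for $q\ge5$. The sets $\mathcal F^{(i)}$ may differ, as in the in-order task of Ramesh et al. Our constructions handle all sequences from $\mathcal F$. Constants may depend on $q$, and logarithms are to base 2.

**Definition 3.1 (Direct composition).** A model *composes $L$ functions* if, on every prompt $(f_1,\dots,f_L,x)$ with $f_i\in\mathcal F^{(i)}$, the token $f_L\circ\dots\circ f_1(x)$ has the strictly largest logit at the last position $n=L+1$.

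### 3.1 Architecture and arithmetic

We use the architecture from Appendix C of Ramesh et al. Position $i$ starts with a vector $z_i^0\in\mathbb R^d$. Layer $k\in\{1,\dots,\ell\}$ computes

$$
S_i^k=\sum_{j\le i}z_j^{k-1}(z_j^{k-1})^{\top},\qquad
y_i^k=z_i^{k-1}+K_kS_i^kQ_kz_i^{k-1},\qquad
z_i^k=y_i^k+W_{k2}\,\mathrm{ReLU}(W_{k1}y_i^k).
$$

The logits are $W_ez_n^\ell$. Each MLP has at most $H\ge1$ hidden units. We call $d$ the *embedding dimension* and $H$ the *MLP width*. All parameters may depend on $L$.

In the lower bounds, $z_i^0$ is an arbitrary function of the token and its position. In the constructions, it is a one-hot token vector followed by a position encoding.

**Definition 3.2 (Exact and fixed-point models).** An *exact* model evaluates these formulas over $\mathbb R$. A *$p$-bit* model also rounds each coordinate of each $z_i^k$, including $z_i^0$, down to a multiple of $2^{-p}$ and clips it to $[-2^p,2^p]$. Arithmetic within a layer remains exact.

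**Definition 3.3 (Memory).** The *memory* after position $i$ is $(S_i^1,\dots,S_i^\ell)\in\mathbb R^D$, where $D=\ell d^2$.

Later positions see a prefix only through its memory. Reading token $f$ at position $i$ changes the memory by a map of the form

$$
\sigma_{i,f}(S^1,\dots,S^\ell)=\big(S^1+\phi^1,\ S^2+\phi^2(S^1),\ \dots,\ S^\ell+\phi^\ell(S^1,\dots,S^{\ell-1})\big),\tag{1}
$$

because $z_i^{k-1}$ depends only on the token, its position and the memory of the layers below $k$. The layer formulas define this map on all of $\mathbb R^D$, in both kinds of arithmetic.

## 4 Results

We address three questions. The proofs are in the appendices.

1. How much MLP width does each additional layer save in exact arithmetic?
2. How many layers are necessary at logarithmic precision?
3. Can a narrow model attain that depth?

### 4.1 Depth vs. width in exact arithmetic

**Theorem 4.1.** There is a constant $C$, depending only on $q$, such that every exact model that composes $L$ functions satisfies

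$$
L\le(2\ell d)^{C\ell^2}\,\big(\log(2HL)\big)^{\ell}.
$$

The proof shows that, after a long enough random string, the signs of a limited number of polynomials in the memory reveal almost nothing about the product. To add a layer, we cut the string into blocks. After each block, we replace the memory of the lower layers by a representative that says little about that block's product, and correct the top layer to compensate. The top layer then becomes a sum of conditionally independent terms. Such a sum can be regrouped into odd and even blocks, and the group product cannot.

The exponent $\ell$ on the logarithm is optimal.

**Theorem 4.2.** For all $\ell,L\ge1$, some exact model with $\ell$ layers composes $L$ functions with

$$
d=|\mathcal F|+q+7,\qquad H\le 2q\,|G|^{\lceil(L+1)^{1/\ell}\rceil}+5 .
$$

**Corollary 4.3.** The following hold for exact models.

1. For fixed $\ell$ and fixed $d\ge|\mathcal F|+q+7$, the least MLP width is $2^{\Theta(L^{1/\ell})}$.
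2. For fixed $\ell$ and $d=L^{o(1)}$, the MLP width is at least $2^{L^{1/\ell-o(1)}}$.
3. If $d=(\log L)^{O(1)}$ and $H=L^{O(1)}$, then $\ell=\Omega(\sqrt{\log L/\log\log L})$.
4. With constant $d$, depth $O(\log L/\log\log L)$ suffices for $H=L$, and depth $\lceil\log(L+1)\rceil$ suffices for some constant $H$.

Each part follows by substitution into the two theorems. **At fixed embedding dimension, one layer does need exponential width, and $\ell$ layers reduce the exponent from $L$ to exactly $L^{1/\ell}$, up to constants.**

### 4.2 Depth at logarithmic precision

Theorem 4.2 uses numbers with $\Theta(L)$ bits. At fixed depth and embedding dimension, a fixed-point model cannot avoid this.

**Theorem 4.4.** Every $p$-bit model that composes $L$ functions satisfies

$$
4^{\ell}\cdot\ell d^2\big(4p+\log(3L)\big)\ \ge\ L/|G| .
$$

This remains true if the MLPs are replaced by arbitrary position-wise functions.

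In particular, $p=O(\log L)$ and $d\le L^{1/2-\varepsilon}$ give $\ell\ge(\varepsilon-o(1))\log L$. Comparing with Corollary 4.3(4), **exact arithmetic saves an unbounded factor in depth** over logarithmic precision when $d$ is constant and $H=L$.

### 4.3 Composition by cancellation

The usual logarithmic-depth construction begins by passing each token to its right neighbour. A fixed-point model with $o(L)$ bits of memory cannot do this. The maps (1) are invertible, so a memory that always determines the latest token determines the whole prefix.

We use another mechanism. One modular counter rewrites the sequence so that a constant fraction of its non-identity functions become the identity. It does so on every input, and each position records the correction to its prefix product.

**Theorem 4.5.** There are constants $d_0$ and $C$ with the following properties. Here $d_0$ exceeds $|\mathcal F|+q$ by an absolute constant, and neither model uses position information.

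1. For $3\le H\le L$, some exact model with dimension $d_0$, MLP width $H$ and $O(\log^2L/\log H)$ layers composes $L$ functions. Its vectors $z_i^k$ have integer entries of size $O(L)$, so it is also a $p$-bit model for $p\ge\log L+C$.
2. For $L\ge2$ and $p\ge\log L+C$, some $p$-bit model with dimension $d_0$, MLP width $3$ and $O(\log L)$ layers composes $L$ functions.

Part 2 uses rounding to perform integer division. Part 1 reaches depth $O(\log L)$ without rounding once $H=L^{\Omega(1)}$.

**Corollary 4.6.** Fix $\varepsilon>0$. If $\log L+C\le p=O(\log L)$, $d_0\le d\le L^{1/2-\varepsilon}$ and $H\ge3$, then the least depth of a $p$-bit model that composes $L$ functions is $\Theta(\log L)$.

## 5 Conclusion

For a fixed non-solvable family of bijections, narrow linear-attention Transformers need far fewer than linearly many layers, but their depth must grow. We determined the order of the depth at logarithmic precision. In exact arithmetic, we determined the order of the exponent of the MLP width at every fixed depth and embedding dimension.

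Several limits remain. In exact arithmetic with polynomial MLP width, we leave a gap between $\sqrt{\log L/\log\log L}$ and $\log L/\log\log L$ layers. Our lower bounds say nothing when $d\ge\sqrt L$, which includes one-hot embeddings with separate task tokens for every position. The depth constant in Theorem 4.5 is exponential in $|G|$. Finally, we do not treat the step-by-step format, softmax attention or training, so our results do not explain the experiments of Ramesh et al.

## A Proof of Theorem 4.1

**Description of the inputs.** Let $P$ be the last term of the derived series of $G$. It is nontrivial and perfect, so its nontrivial irreducible representations have dimension at least 2.

Divide the task positions into $\lfloor L/|G|\rfloor$ consecutive *slots* of length $|G|$, and put the identity in the remaining positions. Every element of $G$ is the product of an admissible string in any slot. Indeed, $\mathcal F^{(i)}A$ strictly contains $A$ for every nonempty proper subset $A$ of $G$. Fix one such string for each slot and each element of $P$.

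For an interval $I$ of slots and $x\in P^I$, let $\pi(x)$ be the product of $x$, with later factors on the left. Put $m=d^2$. Let $\Phi_x^k:\mathbb R^{km}\to\mathbb R^{km}$ be the effect of $x$ on the memory of the first $k$ layers. By (1),

$$
\Phi_x^k(s,u)=\big(\Phi_x^{k-1}(s),\ u+\phi_x(s)\big),\qquad s\in\mathbb R^{(k-1)m},\ u\in\mathbb R^m .\tag{2}
$$

**Notation.** For a random $g\in P$ and a random variable $Y$, let $\delta(g\mid Y)$ be the expected total variation distance between the law of $g$ given $Y$ and the uniform law. Equivalently, it is the distance between $(Y,g)$ and $(Y,g')$, where $g'$ is uniform and independent. Replacing $Y$ by a function of $Y$ cannot increase $\delta$. Changing $Y$ on an event of probability $\epsilon$ changes $\delta$ by at most $2\epsilon$. Put $\eta=1/(4|P|)$.

**Step 1: Tests.** A *test of complexity $\kappa$* on $\mathbb R^e$ is a function that depends only on the signs of at most $2^\kappa$ real polynomials of degree at most $2^\kappa$. We always have $\kappa\ge1$ and $e\le D$.

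We use two results about $s$ polynomials of degree at most $\Delta$ in $e$ variables (Basu et al., 2006, Chapter 7 and Theorem 14.16).

- They realize at most $(10s\Delta)^e$ sign vectors.
- A coordinate projection of a set defined by their signs is defined by the signs of $(2s\Delta)^{O(e^2)}$ polynomials of degree $(2s\Delta)^{O(e)}$.

These give the following two facts. For the second, project the set of each realizable sign vector.

**(T1)** A test of complexity $\kappa$ takes at most $2^{6D\kappa}$ values.

**(T2)** If $T(s,u)$ is a test of complexity $4\kappa$, then $s\mapsto\{T(s,u):u\in\mathbb R^m\}$ is a test of complexity $C_1D^2\kappa$, for an absolute constant $C_1\ge1$.

Set $\kappa_0=C_0D^3\log(2HL)$, with $C_0$ sufficiently large in terms of $q$. From now on $\kappa\ge\kappa_0$. In particular, $\kappa\ge D$ and $\kappa\ge C_0$.

**Step 2: Pulling a test back through the model.**

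**Lemma A.1.** If $\tau$ is a test of complexity $\kappa$, then $\tau\circ\Phi_x^k$ is a test of complexity $3\kappa$. The list of the model's predictions on all $q$ data tokens, as a function of the memory after the last slot, is a test of complexity $\kappa_0$.

*Proof.* Fix the tokens and treat the incoming memory as a variable. Fix also the signs of the ReLU inputs in all layers below $j$, at all positions. By induction, the entries of $z_i^{j-1}$ are then polynomials of degree at most $3^{j-1}$, and those of $S_i^j$ have degree at most $2\cdot3^{j-1}$. So the ReLU inputs of layer $j$ are at most $Hn$ polynomials of degree at most $3^j$.

Counting one layer at a time, at most $J=(10Hn3^\ell)^{\ell D}$ sign patterns occur. Collect the ReLU input polynomials of all these patterns. There are at most $\ell HnJ$ of them, and their signs determine the pattern, again one layer at a time.

On each pattern, $\Phi_x^k$ is a polynomial map of degree at most $3^\ell$. For the first claim, add the compositions of these maps with the polynomials of $\tau$. For the second, build the collection for each data token, and add all differences of logits on each pattern. Both claims follow because $\log J=O(D^3\log(2HL))$. ∎

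**Step 3: Replacing a random test by a fixed one.**

**Lemma A.2.** Let $\tau$ be drawn from a finitely supported distribution on tests of complexity $3\kappa$. There is a test $T$ of complexity $4\kappa$ such that, for all $y,y'$,

$$
T(y)=T(y')\quad\Longrightarrow\quad\Pr_\tau[\tau(y)\ne\tau(y')]\le\kappa^{-3}.
$$

*Proof.* We use the $\epsilon$-net theorem (Blumer et al., 1989). Suppose that a family of sets cuts out at most $\Pi$ subsets of any $2N$ points, and that $N\ge8/\epsilon$. Then $N$ independent samples meet every set of probability greater than $\epsilon$, except with probability at most $2\Pi\,2^{-\epsilon N/2}$.

Apply this to the sets $\{\tau:\tau(y)\ne\tau(y')\}$, with $\epsilon=\kappa^{-3}$ and $N=\lceil\kappa^6\rceil$. A tuple of $2N$ tests has complexity $3\kappa+\log(2N)\le4\kappa$. By (T1), applied to both $y$ and $y'$, we have $\Pi\le2^{48D\kappa}$. The failure probability is at most $2^{1+48\kappa^2-\kappa^3/2}<1$. Let $T$ be the tuple of tests in a successful sample. ∎

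**Step 4: A sum does not reveal a long product.**

**Lemma A.3.** Let $r=\lceil50D\kappa\rceil$. Let $(g_j,u_j)\in P\times\mathbb R^m$, for $1\le j\le2r$, be independent, finitely supported pairs, with each $g_j$ uniform. Then every test $\tau$ of complexity $\kappa$ satisfies

$$
\delta\Big(g_{2r}\cdots g_1\ \Big|\ \tau\big(\textstyle\sum_ju_j\big)\Big)\le\eta/2 .
$$

*Proof.* Write $g=g_{2r}\cdots g_1$. Let $A$ and $B$ be the sums of the $u_j$ over odd and even $j$, and let $Z$ be the list of even pairs.

Apply Lemma A.2 to the random test $\tau(\cdot+B)$, obtaining $T$. Choose one point in each level set of $T$, and let $\hat A$ be the chosen point with $T(\hat A)=T(A)$. Since $A$ and $B$ are independent, $\tau(A+B)=\tau(\hat A+B)$ except with probability $\kappa^{-3}$. The quantity in the lemma is therefore at most

$$
2\kappa^{-3}+\delta(g\mid T(A),Z).
$$

Let $E$ be an event determined by the odd pairs, and put

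$$
v(a)=\Pr[E,\ g=a\mid Z]-\Pr[E]/|P|,\qquad a\in P.
$$

Take an independent copy of the odd pairs, keep the even pairs, and mark the resulting quantities with primes. The character formula for the regular representation gives

$$
\mathbb E\Big[|P|\sum_av(a)^2\Big]
=\mathbb E\big[1_E1_{E'}(|P|\,1_{g=g'}-1)\big]
=\sum_{\rho\ne1}d_\rho\,\mathbb E\big[1_E1_{E'}\chi_\rho(g^{-1}g')\big].
$$

Here $\rho$ ranges over irreducible representations, with dimensions $d_\rho$ and characters $\chi_\rho$.

By Schur's lemma, the average of $\rho(b^{-1}ab)$ over $b\in P$ is the scalar $\chi_\rho(a)/d_\rho$. Averaging the even factors of $g^{-1}g'$ from the inside out gives

$$
\mathbb E_Z\,\chi_\rho(g^{-1}g')=d_\rho\prod_{j\text{ odd}}\frac{\chi_\rho(g_j^{-1}g_j')}{d_\rho}.
$$

The $r$ factors are independent. Each has expected absolute value at most $1/d_\rho\le1/2$, because $\mathbb E|\chi_\rho|^2=1$. Since $\sum_\rho d_\rho^2=|P|$, the second moment above is at most $|P|2^{-r}$.

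By Cauchy–Schwarz, $\mathbb E\sum_a|v(a)|\le\sqrt{|P|}\,2^{-r/2}$. Sum this over the at most $2^{24D\kappa}$ events that specify $T(A)$. We obtain $\delta(g\mid T(A),Z)\le\sqrt{|P|}\,2^{-\kappa}$, which proves the lemma for large $C_0$. ∎

**Step 5: Induction on the layers.** Define

$$
N_0(\kappa)=1,\qquad N_k(\kappa)=4\lceil50D\kappa\rceil\;N_{k-1}(C_1D^2\kappa).
$$

**Lemma A.4.** Let $0\le k\le\ell$, let $I$ contain at least $N_k(\kappa)$ slots, and let $x$ be uniform in $P^I$. For every starting point $y\in\mathbb R^{km}$ and every test $\tau$ of complexity $\kappa$,

$$
\delta\big(\pi(x)\mid\tau(\Phi_x^k(y))\big)\le\eta .
$$

*Proof.* For $k=0$, the test is constant and $\pi(x)$ is uniform.

For $k\ge1$, put $r=\lceil50D\kappa\rceil$ and $b=4r$. Cut $x$ into consecutive blocks $x_1,\dots,x_b$, each with at least $N_{k-1}(C_1D^2\kappa)$ slots. Write $y=(s_0,U_0)$, as in (2).

*(a) Replacing the lower memory.* For $t=1,\dots,b$ we define a label $\theta_t$, a point $s_t$ and an increment $u_t$. Write $h_t=(\theta_1,\dots,\theta_t)$. The point $s_t$ will be a function of $h_t$. Both $\theta_t$ and $u_t$ will be functions of $(h_{t-1},x_t)$. Put

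$$
U_t=U_0+u_1+\dots+u_t,\qquad Y_t=\tau\big(\Phi^k_{x_{>t}}(s_t,U_t)\big).
$$

Thus $Y_0$ is the test value in the statement.

Fix a value of $h_{t-1}$. By Lemma A.1, the random function

$$
\tau_t(s,u)=\tau\big(\Phi^k_{x_{>t}}(s,\ U_{t-1}+u)\big)
$$

is a test of complexity $3\kappa$. Given $h_{t-1}$, it is independent of $x_t$. Apply Lemma A.2 to its conditional law. This gives a test $T$ whose choice depends only on $h_{t-1}$. Define

$$
\Theta(s)=\{T(s,u):u\in\mathbb R^m\},\qquad
s^*=\Phi_{x_t}^{k-1}(s_{t-1}),\qquad
u^*=\phi_{x_t}(s_{t-1}).
$$

Let $\theta_t=\Theta(s^*)$. Let $s_t$ be a representative, chosen in advance, of the level set $\{s:\Theta(s)=\theta_t\}$. Since $T(s^*,u^*)\in\Theta(s^*)=\Theta(s_t)$, we can choose $u_t$ with $T(s_t,u_t)=T(s^*,u^*)$.

By (2), $Y_{t-1}=\tau_t(s^*,u^*)$ and $Y_t=\tau_t(s_t,u_t)$. Conditioning on $(h_{t-1},x_t)$ and using the property of $T$ gives $\Pr[Y_{t-1}\ne Y_t]\le\kappa^{-3}$. Hence

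$$
\Pr[Y_0\ne Y_b]\le b\kappa^{-3},\qquad Y_b=\tau\Big(s_b,\ U_0+\sum_tu_t\Big).\tag{3}
$$

*(b) Many block products remain uniform.* Let $\nu_t$ be the law of $\pi(x_t)$ given $h_t$. By (T2), $\Theta$ has complexity $C_1D^2\kappa$. Given $h_{t-1}$, the block $x_t$ is uniform and $s_{t-1}$ is fixed. So the induction hypothesis bounds the expected distance of $\nu_t$ from uniform by $\eta$, and

$$
\mathbb E\big[\,|P|\min_a\nu_t(a)\ \big|\ h_{t-1}\big]\ge1-|P|\eta=3/4 .
$$

Using a fresh coin, *mark* block $t$ with probability $\min_a\nu_t(a)/\nu_t(\pi(x_t))$. Given $h_t$ and that the block is marked, $\pi(x_t)$ is exactly uniform.

Given all earlier blocks and coins, block $t$ is marked with probability at least $3/4$. The number of marks therefore dominates a binomial variable with parameters $b$ and $3/4$. By Chebyshev's inequality, there are at least $b/2=2r$ marks except with probability $3/b$.

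*(c) The top layer is a sum.* Fix $h_b$ and the set of marked blocks, and suppose that there are at least $2r$ marks. This event is an intersection of conditions, one on each block and its coin. Given the event, the blocks are therefore independent, and each marked block has a uniform product. Moreover, $s_b$ is fixed and each $u_t$ is a function of $x_t$ alone.

Condition further on all blocks other than the first $2r$ marked ones. Absorb their products into neighbouring marked factors, and their increments into $U_0$. Lemma A.3 now applies to $\pi(x)$ and $Y_b$. Averaging over the conditioning and using (3),

$$
\delta(\pi(x)\mid Y_0)\le\eta/2+3/b+2b\kappa^{-3}\le\eta .
$$

The last inequality holds for large $C_0$, because $\kappa\le b\le204\kappa^2$. ∎

**Step 6: Bounding the length.** Let $I$ consist of all slots, and start from zero memory. By Lemma A.1, the model's predictions form a test of complexity $\kappa_0$. They determine $\pi(x)$, so this test has $\delta=1-1/|P|>\eta$. Lemma A.4 then forces

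$$
\lfloor L/|G|\rfloor<N_\ell(\kappa_0)\le\prod_{j=0}^{\ell-1}204D\,(C_1D^2)^j\kappa_0 .
$$

Substituting $D=\ell d^2$ and $\kappa_0=C_0D^3\log(2HL)$ proves the theorem. ∎

## B Proof of Theorem 4.2

**Step 1: Elementary operations.** We call the coordinates outside the one-hot vector *registers*. One register holds the constant 1 and supplies biases. We use four operations, here and in Appendix D.

- A nonnegative register $y$ is cleared by subtracting $\mathrm{ReLU}(y)$.
- For integers $y$ and $t$, we have $1_{y=t}=\mathrm{ReLU}(y-t+1)-2\,\mathrm{ReLU}(y-t)+\mathrm{ReLU}(y-t-1)$.
- By linear interpolation, $2J$ hidden units realize any prescribed constants on $J$ disjoint closed intervals.
- If a register holds $c\in\{1,\dots,q\}$, give data token $t$ the logit $2tc-t^2$ and every task token the logit $-1$. The unique maximum is at $t=c$.

**Step 2: The position encodings.** Number the elements of $G$ from $0$ to $|G|-1$, with $0$ for the identity. Put $B=2|G|$ and $b=\lceil n^{1/\ell}\rceil$. Let $f_i$ be the identity for $i=n$ and for $i\le0$.

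Let $\nu_i$ be the largest $k\le\ell$ such that $b^k$ divides $n-i$. The seven registers at position $i$ hold $1$, $B^i$, $B^{-i}$, $\nu_i$, a mask $\mu_i=1_{\nu_i\ge1}$, and two initially empty values $y_i$ and $c_i$.

We maintain the following invariant after layer $k<\ell$. The mask is $1_{\nu_i\ge k+1}$ and $y_i=0$. The value $c_i$ is the number of $f_i\circ\dots\circ f_{i-b^k+1}$ if $\nu_i\ge k$, and is $0$ otherwise. For $k=0$ this number is a linear function of the one-hot vector, and the first layer reads it from there.

**Step 3: The attention layer.** In layer $k$, choose $Q_k$ so that position $i$ gives position $j$ the score $B^{j-i}$. Choose $K_k$ to write the result into $y_i$. Then

$$
y_i=\sum_{j\le i}c_jB^{j-i}\in[0,B/2).
$$

Put $s=b^{k-1}$. If $\nu_i\ge k$, then $y_i=\sum_{t\ge0}c_{i-ts}B^{-ts}$. Different choices of the first $b$ digits give partial sums that differ by at least $B^{-(b-1)s}$. The remaining digits contribute less than half of this. So $y_i$ lies in one of $|G|^b$ disjoint closed subintervals of $[0,B)$, and the interval determines the first $b$ digits.

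**Step 4: The MLP layer.** For $k<\ell$, apply a piecewise linear function to $y_i+B\mu_i$. It is zero on $[0,B/2]$. On each interval from Step 3, shifted by $B$, it equals the number of the product of the $b$ corresponding elements. Add the result to $c_i$. In the same MLP, two units clear $y_i$ and the old $c_i$, and three units subtract $1_{\nu_i=k}$ from the mask. This restores the invariant.

In layer $\ell$, only position $n$ matters. Since $b^\ell\ge n$, the interval containing $y_n$ determines the whole composition. A piecewise linear function of $y_n+Bx$, prescribed on $q|G|^b$ intervals, writes the answer into $c_n$. Every layer uses at most $2q|G|^b+5$ units. ∎

## C Proof of Theorem 4.4

We show that the number of reachable memories grows by a fixed factor at every position. The argument is in the style of Følner sets: slow growth would make the reachable set almost invariant.

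**Step 1: The updates lie in a solvable group.** The maps of the form (1), with arbitrary functions $\phi^k$, form a group $\Gamma$. Let $\Gamma_k$ be the subgroup that fixes $S^1,\dots,S^k$. On $\Gamma_k$, the assignment $\sigma\mapsto\phi^{k+1}$ is a homomorphism to an abelian group, with kernel $\Gamma_{k+1}$. Hence the $\ell$-th derived subgroup of $\Gamma$ is trivial.

**Step 2: Labelling the reachable memories.** Let $R_i$ be the finite set of memories reachable after $i$ task tokens. Two prefixes of length $i$ with the same memory have the same product. To see this, continue both with identities and then with each data token.

Fix $1\le i\le L$ and write $R=R_{i-1}$. For $s\in R$, let $\lambda(s)\in G$ be the product of any prefix that reaches $s$. Write $|R_i|=(1+\epsilon)|R|$. For $f\in\mathcal F^{(i)}$, put $\gamma_f=\sigma_{i,\mathrm{id}}^{-1}\sigma_{i,f}$.

Both $\sigma_{i,f}R$ and $\sigma_{i,\mathrm{id}}R$ are subsets of $R_i$ of size $|R|$. So $\gamma_fs\in R$ for all but at most $\epsilon|R|$ elements $s\in R$. Whenever $s'=\gamma_fs\in R$, we have $\sigma_{i,\mathrm{id}}s'=\sigma_{i,f}s$, and therefore $\lambda(s')=f\lambda(s)$.

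**Step 3: An iterated commutator.** Let $\Gamma\times G$ act on $\mathbb R^D\times G$ by $(\gamma,g)(s,h)=(\gamma s,gh)$. Define

$$
Y=\{(s,\lambda(s)):s\in R\},\qquad\|a\|=|aY\setminus Y|/|Y| .
$$

Then $\|a^{-1}\|=\|a\|$ and $\|aa'\|\le\|a\|+\|a'\|$. Step 2 gives $\|(\gamma_f,f)\|\le\epsilon$. Every $g\in G$ is a product of at most $|G|$ members of $\mathcal F^{(i)}$, so it has a lift $(\gamma,g)$ of norm at most $|G|\epsilon$.

Let $w_0$ be a single variable, and let $w_{k+1}$ be the commutator of two copies of $w_k$ in disjoint variables. The word $w_\ell$ has length $4^\ell$, and its values in any group generate the $\ell$-th derived subgroup.

Since $G$ is not solvable, $w_\ell$ takes some value $h\ne1$ in $G$. By Step 1, its value on the corresponding lifts is $(1,h)$. This element moves $Y$ to a disjoint set. Hence

$$
1=\|(1,h)\|\le4^\ell|G|\,\epsilon .
$$

**Step 4: Counting memories.** The last inequality holds at every position. Since $\log(1+t)\ge t$ on $[0,1]$, we get $\log|R_L|\ge L/(4^\ell|G|)$.

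Each entry of $S_L^k$ is a multiple of $2^{-2p}$ of absolute value at most $L2^{2p}$. Hence $|R_L|\le(3L\,2^{4p})^{\ell d^2}$. Comparing the two bounds proves the theorem. We used nothing about the MLPs beyond (1). ∎

## D Proof of Theorem 4.5

**Step 1: A counter whose overflows form a forest.** List the non-identity elements of $G$ as $g_0,\dots,g_{|G|-2}$. Give $g_j$ the weight $w(g_j)=2^j$, and give the identity weight $0$. Put $M=2^{|G|-1}$.

Define a graph on $\{0,\dots,M-1\}$. Whenever $r+2^j\ge M$, join $r$ to $r'=r+2^j-M$ by an edge labelled $g_j$. Each edge joins a vertex $r\ge M/2$ to a vertex $r'<M/2$, and its endpoints determine its label.

This graph is a forest, by a familiar argument about sums that are powers of two. Give a vertex $r\ge M/2$ the size $M-r-\frac12$, and a vertex $r'<M/2$ the size $r'+\frac12$. The sizes at the ends of an edge sum to a power of two. In a cycle, take a vertex of largest size $t$. Its two neighbours lie in the same half, so they have distinct sizes in $(0,t]$. Then $(t,2t]$ contains two powers of two, which is impossible.

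By propagating values along each tree, we can choose $\gamma:\{0,\dots,M-1\}\to G$ with

$$
\gamma(M-1)=1,\qquad\gamma(r+2^j-M)=g_j\,\gamma(r)\quad\text{whenever }r+2^j\ge M.\tag{4}
$$

**Step 2: One round of cancellation.** Position $i$ keeps two elements $a_i,b_i\in G$ with

$$
f_i\cdots f_1=b_i\,a_i\cdots a_1.\tag{5}
$$

Initially $a_i=f_i$ and $b_i=1$, where $f_n$ is the identity. In one round, compute

$$
c_i=M-1+\sum_{j\le i}w(a_j),\qquad r_i=c_i\bmod M,
$$

with $r_0=M-1$, and set

$$
a_i'=\gamma(r_i)^{-1}a_i\,\gamma(r_{i-1}),\qquad b_i'=b_i\,\gamma(r_i).
$$

This change of frame is the usual step in a cascade decomposition of an automaton. The product of the $a_j'$ telescopes, so (5) is preserved. Position $i$ can make the update from its own data, since $r_{i-1}\equiv r_i-w(a_i)\pmod M$.

If $a_i=1$, then $a_i'=1$. If the counter overflows at $i$, then $a_i\ne1$, and (4) gives $a_i'=1$.

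Suppose that $t$ of the $a_i$ are not the identity. Then $c_n\ge M-1+t$, so the counter overflows $\lfloor c_n/M\rfloor\ge t/M$ times, at distinct positions. At most $(1-1/M)t$ non-identity elements remain. After $\lceil M\ln(2L)\rceil$ rounds there are none, and (5) shows that the answer is $b_n(x)$.

**Step 3: Implementing a round.** We use a constant coordinate and an absolute constant number of integer registers. One attention layer, with all scores equal to 1, computes the prefix sums of the weights.

Apart from reducing modulo $M$, every other operation is the addition of a constant or a lookup in a table whose size depends only on $q$. This includes reading the task token and evaluating $b_n(x)$. To perform a lookup, encode its arguments injectively as one integer linear form $y$. For each table entry $t$, use one layer of three hidden units to add the appropriate multiple of $1_{y=t}$ to a spare register. Then copy and clear registers as needed. These layers have zero attention weights, and each round needs $O(1)$ of them.

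**Step 4: Reducing modulo $M$.** We have $0\le c_i<Mn$. For part 1, put $h=\lfloor H/2\rfloor+1$. For integers $W\ge1$ and $0\le c<hW$,

$$
c\bmod W=c-W\sum_{t=1}^{h-1}\big(\mathrm{ReLU}(c-tW+1)-\mathrm{ReLU}(c-tW)\big).
$$

This takes one layer with at most $H$ units. Apply it with $W=Mh^j$ for $j=\lceil\log_hn\rceil-1,\dots,0$. A round then takes $O(\log L/\log H)$ layers, and all registers hold integers of size $O(L)$. This proves part 1.

For part 2, one layer writes $2^{-p}c_i/M$ into an empty register. Rounding turns this into $2^{-p}\lfloor c_i/M\rfloor$. The next layer subtracts $2^pM$ times that register from $c_i$, and clears the register. All other values are integers within range, so rounding and clipping leave them unchanged. A round now takes $O(1)$ layers, and the total depth is $O(\log L)$. ∎
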